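# How Many Bits Does a Global Depth Need? Sharp Exponents for Storing Halfspace Depth, with a Phase Transition in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Global functional depths compare all standardized observations with one pooled reference distribution, represented in practice by a random subsample. We determine, up to logarithmic factors, how many bits any summary of this distribution needs in order to return its halfspace depth within $\varepsilon$ at every point. We consider standardized laws on $\mathbb R^p$, with $p$ fixed, that satisfy an exponential tail bound and have a density of $L^2$ norm at most $K$, where $1\le K\le1/\varepsilon$. For $p=2$ the worst-case answer is $\min\{K\varepsilon^{-5/4},\varepsilon^{-4/3}\}$. For $p\ge3$ it is $\varepsilon^{-2p/(p+1)}$. Thus, for bounded $K$, bivariate depth is polynomially cheaper to store than the halfplane probabilities that define it, and no such saving exists in higher dimensions. The same bounds hold for the global integrated depth, and the lower bound for bounded $K$ also holds for the global extremal depth. The results concern storage, not running time.

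## 1 Introduction

Depth functions order curves from the center outwards, and so provide medians, central regions and outlier rules for functional data. Two constructions start from the halfspace depth (Tukey 1975) of a curve at each time. Integrated depths average it (Claeskens et al. 2014). Extremal depths rank curves by its lowest values (Narisetty and Nair 2016).

Qu, Dai and Genton (2022) introduced *global* versions of both for irregularly observed curves. They standardize the observations at each time, pool them, and evaluate all pointwise depths against a single reference distribution. To make this affordable, they keep a random subset of at most 1000 pooled points. With $m$ independent draws, the central limit theorem for one minimizing halfspace shows that the error is of order at least $m^{-1/2}$. Accuracy $\varepsilon$ therefore costs order $\varepsilon^{-2}$ points. We ask how far this step can be improved by any representation of the reference distribution.

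Earlier approximations of halfspace depth are of two types. The first restricts the directions over which the minimum is taken (Nagy et al. 2020; Briend et al. 2023), which does not by itself compress the distribution. The second replaces the distribution by a small set that preserves the probability of every halfspace (Bagchi et al. 2007). Such sets exist with $O(\varepsilon^{-2p/(p+1)})$ points (Matoušek 1995), and that size is optimal for halfspace probabilities (Alexander 1990). To our knowledge, this is the best available bound for storing the depth.

The optimality does not pass automatically to the depth. Depth is a minimum, and a minimum can hide most of the probabilities that enter it. We show that this has a polynomial effect only in the plane, which is the setting of the simulations and the cyclone data of Qu et al. (2022). There the exponent falls from $4/3$ to $5/4$ when the $L^2$ norm of the density is bounded, and $5/4$ cannot be improved. As the norm grows, the cost rises linearly with it until the exponent $4/3$ is restored.

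Section 2 defines the problem, and Section 3 states the bounds. Section 4 applies them to global functional depths, and Section 5 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2 Definitions

### 2.1 Notation

Fix $p\ge2$. For a unit vector $\theta$, let $H(\theta,r)=\{y:\theta\cdot y\ge r\}$. The halfspace depth with respect to a finite measure $P$ is
$$D(x;P)=\inf_\theta P\{H(\theta,\theta\cdot x)\}.$$
We write $\varphi_p$ for the standard normal density on $\mathbb R^p$, $\bar\Phi$ for the univariate normal survival function, and $L=\log(1/\varepsilon)$.

### 2.2 Reference Distributions

Let $S\sim P$ denote a standardized observation.

**Condition (A).** $\mathrm E S=0$, $\mathrm{var}(S)=I_p$, and $\Pr(|S|>t)\le A_0e^{-t/A_0}$ for all $t>0$. The constant $A_0$ is fixed and sufficiently large in terms of $p$.

**Condition (B).** $P$ has a density $f$ with $\|f\|_2\le K$, where $K\ge1$.

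**Condition (C).** $P$ has covariance $I_p$ and an even density with $\varphi_p/2\le f\le3\varphi_p/2$.

Let $\mathcal P_p(K)$ be the class defined by (A) and (B), and $\mathcal G_p$ the class defined by (C). Then $\mathcal G_p\subset\mathcal P_p(1)$.

**Definition 1.** For a class $\mathcal P$, let $n$ be the smallest number of functions on $\mathbb R^p$ such that every $D(\cdot;P)$, $P\in\mathcal P$, is uniformly within $\varepsilon$ of one of them. Put $\mathrm{bits}(\varepsilon,\mathcal P)=\log_2n$.

This is the metric entropy of the depth functions. It is the length of the shortest summary when the encoder and decoder are unrestricted.

Throughout, $c$ and $C$ are positive constants that depend only on $p$ and $A_0$. We assume $\varepsilon\le\varepsilon_0(p,A_0)$. None of these constants depends on $K$.

## 3 Storage Bounds for Halfspace Depth

### 3.1 Nearly Gaussian Distributions

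Put $\kappa_2=5/4$, and $\kappa_p=2p/(p+1)$ for $p\ge3$.

**Theorem 1.**

1. $\mathrm{bits}(\varepsilon,\mathcal G_p)\ge c\,\varepsilon^{-\kappa_p}/L$.
2. Recovering all halfplane probabilities within $\varepsilon$ over $\mathcal G_2$ requires at least $c\,\varepsilon^{-4/3}/L$ bits.

The proof writes one sign into each of many halfspaces by perturbing the Gaussian law. Halfspace probabilities can carry independent signs at angular spacing about $\varepsilon^{2/(p+1)}$. The depth distinguishes the signs once the spacing is at least of order $\sqrt\varepsilon$. For $p\ge2$, this second requirement is polynomially stronger only when $p=2$.

### 3.2 Upper Bounds

**Theorem 2.** For all $K\ge1$:

1. $\mathrm{bits}(\varepsilon,\mathcal P_p(K))\le C\varepsilon^{-2p/(p+1)}\log(K/\varepsilon)$.
2. $\mathrm{bits}(\varepsilon,\mathcal P_2(K))\le CK\varepsilon^{-5/4}L^5$.

Part 1 is a direct consequence of Matoušek (1995). Part 2 is the new upper bound. By Theorem 1(2), no method that preserves all halfplane probabilities can attain it for bounded $K$.

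The planar summary has two components. Where the halfplane probability is irregular as a function of the line, we store it directly, and the $L^2$ bound limits the cost. Elsewhere we store a short list of parabolas that majorize it.

### 3.3 Concentrated Densities

The factor $K$ in Theorem 2(2) is necessary until the general bound takes over.

**Theorem 3.** For all $K\ge1$,
$$\mathrm{bits}(\varepsilon,\mathcal P_2(K))\ge c\,\min\{K\varepsilon^{-5/4},\varepsilon^{-4/3}\}/L.$$

The example adds a small mass on thin strips at rational positions. This mass creates narrow dips in the halfplane probability at a prescribed grid of lines. The minimum defining the depth falls into these dips, and so reveals signs that would otherwise be hidden.

Table 1 collects the results.

**Table 1.** Worst-case number of bits over $\mathcal P_p(K)$, up to powers of $L$, for $1\le K\le1/\varepsilon$.

| Setting | Halfspace depth | All halfspace probabilities |
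|---|---|---|
| $p=2$, $K\le\varepsilon^{-1/12}$ | $K\varepsilon^{-5/4}$ | $\varepsilon^{-4/3}$ |
| $p=2$, $K\ge\varepsilon^{-1/12}$ | $\varepsilon^{-4/3}$ | $\varepsilon^{-4/3}$ |
| $p\ge3$ | $\varepsilon^{-2p/(p+1)}$ | $\varepsilon^{-2p/(p+1)}$ |

## 4 Application to Global Functional Depths

As in Definition 2 of Qu et al. (2022), assume that the standardized process $Y^*$ has the same law $P$ at every time $t\in\mathcal T$. The global integrated depth of a standardized continuous curve $X^*$ is
$$\mathrm{GMFID}(X^*)=\int_{\mathcal T}D(X^*(t);P)\,w(t)\,\mathrm dt.$$
Here $w$ is a given probability density that does not depend on $P$. This covers both of their weights, since the volume weight is constant in the global case.

The global extremal depth is $\mathrm{GMFED}(X^*)=\Pr(X^*\succeq Y^*)$, where $\succeq$ compares the lower tails of the pointwise depths of the two curves. For curves that are constant in time, $x\succeq y$ means $D(x;P)\ge D(y;P)$.

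**Corollary 1.**

1. For every $\mathcal P\subset\mathcal P_p(K)$, recovering GMFID within $\varepsilon$ for all continuous $X^*$ requires exactly $\mathrm{bits}(\varepsilon,\mathcal P)$ bits. Hence Theorems 1(1), 2 and 3 hold for GMFID.
2. Recovering GMFED within $\varepsilon$ for all continuous $X^*$ requires at least $c\,\varepsilon^{-\kappa_p}/L$ bits. This holds even if $Y^*$ is constant in time and $P\in\mathcal G_p$.

## 5 Discussion

For bivariate curves whose standardized law satisfies (A) and (B) with bounded $K$, the exponent $2$ of random subsampling can be lowered to $5/4$, and no further. For $p\ge3$ the limit is $2p/(p+1)$, even for nearly Gaussian laws.

Our upper and lower bounds differ by logarithmic factors. The planar summary is not a subset of the data, and we do not bound the time needed to construct it. For the extremal depth we prove only a lower bound.

## SUPPLEMENTARY MATERIAL

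For lower bounds we use a simple fact: if $n$ functions are pairwise more than $2\varepsilon$ apart, at least $\log_2n$ bits are needed.

### S1 Writing Signs into Halfspaces

Perturbing a Gaussian law along one direction with matched moments is the construction of Diakonikolas et al. (2017). We superpose many such perturbations.

**Lemma 1.** There are constants $B,c_0,c_1>0$, depending only on $p$, with the following property. Let $a,h,\delta>0$ satisfy
$$Bh\le\delta\le1,\qquad a^2\log(1/h)\le c_0h^2\delta^{p-1}.\tag{1}$$
Let $\theta_k$ be unit vectors with pairwise angles in $[\delta,\pi/2]$. For each $k$, let $R_k\subset[1,2]$ have points at least $Bh$ apart. Put $M=\sum_k|R_k|$.

Then at least $2^{M-1}$ sign vectors $\sigma=(\sigma_{k,r})_{k,\,r\in R_k}$ have an associated law $P_\sigma\in\mathcal G_p$ for which $V_\sigma(\theta,r)=P_\sigma\{H(\theta,r)\}-\bar\Phi(r)$ satisfies:

1. $|V_\sigma|\le2a$ everywhere.
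2. $|V_\sigma(\theta,r')-a\sigma_{k,r}|\le a/4$ if $r\in R_k$ and $|\theta-\theta_k|+|r'-r|\le c_1h$.
3. $V_\sigma(\theta,r\,\theta\cdot\theta_k)\ge-a/4$ if $\sigma_{k,r}=1$ and the angle between $\theta$ and $\theta_k$ is less than $\delta/2$.

*Proof.* Take the $p$th derivative of a smooth bump supported in $[-1/2,1/2]$. Let $\psi$ be its autocorrelation, normalized so that $\psi(0)=1$. Then $\psi$ is even, $|\psi|\le1$, and its Fourier transform is nonnegative. Also $\psi=\Psi^{(p)}$ for a smooth $\Psi$ supported in $[-1,1]$. Define
$$u_k(z)=a\sum_{r\in R_k}\sigma_{k,r}\Big\{\psi\Big(\frac{z-r}h\Big)-\psi\Big(\frac{z+r}h\Big)\Big\},\qquad
f_\sigma(y)=\varphi_p(y)\Big\{1-\sum_k\frac{u_k'(\theta_k\cdot y)}{\varphi_1(\theta_k\cdot y)}\Big\}.$$
The function $f_\sigma$ is even. Since $\int u_k=\int zu_k=0$, it has the same moments of order at most two as $\varphi_p$.

*The density bounds.* Choose the signs independently at random. For fixed $y$, the sum over $k$ has at most $C\delta^{1-p}$ independent centered terms, each bounded by $Ca/h$. By Hoeffding's inequality, its absolute value exceeds $1/4$ with probability at most $2\exp(-ch^2\delta^{p-1}/a^2)$.

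Cut $\mathbb R^p$ by the hyperplanes $\theta_k\cdot y=z$, where $z$ runs over a grid of mesh $h^{p+2}$ in $[-3,3]$. There are at most $h^{-C}$ cells. Each term of the sum is $Ca/h^2$-Lipschitz in $\theta_k\cdot y$ and vanishes when $|\theta_k\cdot y|\ge 2+h$. The sum therefore varies by at most $Cah\le1/4$ on each cell. For small $c_0$, a union bound shows that at least half of the sign vectors satisfy Condition (C).

*Halfspace probabilities.* Put $\rho=\theta\cdot\theta_k$ and $\tau=(1-\rho^2)^{1/2}$. Integrating out the coordinates orthogonal to $\theta_k$ and then integrating by parts gives $V_\sigma=\sum_kV_k$, where
$$V_k(\theta,r')=\frac\rho\tau\int u_k(z)\,\varphi_1\Big(\frac{r'-\rho z}\tau\Big)\mathrm dz
=\mathrm{sign}(\rho)\,\mathrm E\,u_k\Big(\frac{r'+\tau\xi}\rho\Big),\qquad\xi\sim N(0,1).\tag{2}$$
The last form also covers $\tau=0$, and $V_k=0$ when $\rho=0$.

The bumps in $u_k$ have disjoint supports, so $|V_k|\le a$. Integrating by parts $p$ more times, using $\psi=\Psi^{(p)}$, gives $|V_k|\le Ca(h/\tau)^p$.

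At most one of the lines $\mathbb R\theta_k$ makes an angle below $\delta/2$ with $\theta$. At most $C2^{j(p-1)}$ of them make an angle below $2^j\delta$, for $j\ge0$. Hence the lines at angle at least $\delta/2$ contribute at most
$$Ca\sum_{j\ge0}2^{j(p-1)}\Big(\frac h{2^j\delta}\Big)^p\le CaB^{-p}\le a/8\tag{3}$$
in absolute value, once $B$ is large. This proves part 1.

For part 2, $u_k$ is $Ca/h$-Lipschitz and $u_k(r)=a\sigma_{k,r}$. So (2) gives $|V_k-a\sigma_{k,r}|\le Cc_1a\le a/8$. Now add (3).

For part 3, (2) becomes $V_k=\mathrm E\,u_k(r+\tau\xi/\rho)$. The bump centered at $r$ contributes a nonnegative amount, because $\psi$ has a nonnegative Fourier transform.

Every other bump is supported on an interval of length $2h$. On its side facing $r$ lies a gap of length $(B-2)h$, on which the normal density is larger. These gaps are disjoint. The other supports therefore have total probability at most $2/(B-2)\le1/8$, and $V_k\ge-a/8$. Adding (3) finishes the proof. ∎

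### S2 Proof of Theorem 1

Put $a=4\varepsilon$. In Lemma 1, take order $\delta^{1-p}$ directions and one common set of order $1/h$ offsets. Then $M\asymp\delta^{1-p}/h$.

Suppose also that $\delta\ge C'\sqrt a$ for a large constant $C'$. Let $x=r\theta_k$. If $\sigma_{k,r}=-1$, part 2 of the lemma gives
$$D(x;P_\sigma)\le\bar\Phi(r)-3a/4.\tag{4}$$
If $\sigma_{k,r}=1$, then
$$D(x;P_\sigma)\ge\bar\Phi(r)-a/4.\tag{5}$$
For directions within angle $\delta/2$ of $\theta_k$, the bound (5) follows from part 3 and $\theta\cdot x\le r$. For all other directions, $\bar\Phi(\theta\cdot x)\ge\bar\Phi(r)+c\delta^2\ge\bar\Phi(r)+2a$, and part 1 applies.

Thus distinct sign vectors give depth functions at least $a/2$ apart. We now enlarge $a$ to $5\varepsilon$, which changes nothing above and makes this distance greater than $2\varepsilon$. It remains to choose the parameters, with $C''$ a large constant.

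- For $p=2$, take $\delta=C'\sqrt a$ and $h=C''\varepsilon^{3/4}L^{1/2}$. Then (1) holds and $M\ge c\varepsilon^{-5/4}L^{-1/2}$.
- For $p\ge3$, take $h=C''(\varepsilon^2L)^{1/(p+1)}$ and $\delta=Bh$. Then (1) holds, $\delta\ge C'\sqrt a$, and $M\ge c\varepsilon^{-2p/(p+1)}/L$.

This proves part 1 of the theorem. For part 2, use the second choice with $p=2$. By Lemma 1(2), distinct sign vectors give probabilities at least $3a/2$ apart for some halfplane, and this needs no comparison of $\delta$ with $\sqrt a$. ∎

### S3 Proof of Theorem 2

**Part 1.** We use the following result (Matoušek 1995, with the halving argument of Matoušek et al. 1993). Every finite set in $\mathbb R^p$ has a subset of $O(\varepsilon^{-2p/(p+1)})$ points whose proportion in every halfspace is within $\varepsilon$ of that of the whole set.

Condition $P$ on a ball of radius $R=CL$, which changes probabilities by at most $\varepsilon$. Apply the result to a large sample from the conditioned law, using the Glivenko–Cantelli theorem for halfspaces.

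By Cauchy–Schwarz, a slab of width $\zeta$ has conditional probability at most $CK(R^{p-1}\zeta)^{1/2}$. We may therefore round each point to $C\log(K/\varepsilon)$ bits at a further cost $C\varepsilon$. The resulting summary gives every halfspace probability, and hence every depth, within $C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ proves part 1.

**Part 2.** By part 1 we may assume $K\le\varepsilon^{-1/12}$. Restrict $f$ to a disk of radius $CL$ and mollify it at a very small scale. This changes halfplane probabilities by at most $\varepsilon$. Then rescale to the unit disk.

It now suffices to treat a smooth $f\ge0$ supported in the unit disk, with
$$\int f\le1,\qquad\|f\|_2\le K_1:=CKL\le\varepsilon^{-1/6}.$$
We describe its depth $D$ within $C\varepsilon$ using $CK_1\varepsilon^{-5/4}L^4$ bits. Outside the disk, $D=0$.

In this proof $\theta$ is an angle, $e_\theta=(\cos\theta,\sin\theta)$, and
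$$G(\theta,r)=\int_{y\cdot e_\theta\ge r}f(y)\,\mathrm dy.$$
Choose $h\asymp\varepsilon^{3/4}/K_1$ with $2\pi/h$ an integer. Note that $h/\varepsilon\to\infty$.

*Step 1: Regularity of $G$.* By Cauchy–Schwarz, $G$ is Hölder continuous of order $1/2$ with constant $CK_1$. We also claim that
$$\|\nabla G(\cdot+z)-\nabla G\|_2^2\le CK_1^2|z|,\qquad|z|\le1.\tag{6}$$
This is the classical smoothing property of the Radon transform $\mathcal R$ (Natterer 1986), and we include the argument.

Let $g$ be smooth and supported in the disk. With the Fourier transform taken in $r$, the Fourier slice theorem gives
$$\iint|\xi|\,|\widehat{\mathcal Rg}(\theta,\xi)|^2\,\mathrm d\xi\,\mathrm d\theta=C\|g\|_2^2.$$
Moreover,
$$\partial_\theta\mathcal Rg=-\partial_r\{\cos\theta\,\mathcal R(y_2g)-\sin\theta\,\mathcal R(y_1g)\}.$$
Split $\mathcal Rg$ at frequency $|\xi|=1/|z|$. The high part has squared norm at most $C|z|\|g\|_2^2$. The gradient of the low part has squared norm at most $C\|g\|_2^2/|z|$. Hence $\|\mathcal Rg(\cdot+z)-\mathcal Rg\|_2^2\le C|z|\|g\|_2^2$.

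Now (6) follows from $\|\mathcal Rg\|_2\le C\|g\|_2$ and the identities
$$\partial_rG=-\mathcal Rf,\qquad\partial_\theta G=\cos\theta\,\mathcal R(y_2f)-\sin\theta\,\mathcal R(y_1f).$$

*Step 2: Local descriptions.* Divide the $(\theta,r)$ cylinder into square cells $E$ of side $h$. Let $E^+$ be the concentric square of side $3h$. Let $\ell_E$ be the affine function with the same mean and the same mean gradient as $G$ on $E^+$. Put
$$\nu(E)^2=\int_{E^+}|\nabla(G-\ell_E)|^2.$$
Writing this variance as a double integral and using (6), we obtain
$$\sum_E\nu(E)^2\le Ch^{-2}\int_{|z|\le5h}\|\nabla G(\cdot+z)-\nabla G\|_2^2\,\mathrm dz\le CK_1^2h.\tag{7}$$

We use adaptive dyadic approximation, as in Birman and Solomjak (1967). Subdivide $E^+$ dyadically through $J=\lceil4\log_2(1/\varepsilon)\rceil$ levels, and let $g=G-\ell_E$.

The Hölder bound gives $|\nabla\ell_E|\le CK_1h^{-1/2}$. So $g$ is also Hölder with constant $CK_1$ on $E^+$, and it oscillates by at most $2\varepsilon$ on each final square. By the Poincaré inequality, the means of $g$ on a square $F$ and on one of its children differ by at most $C(\int_F|\nabla g|^2)^{1/2}$.

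This has two consequences. First,
$$\sup_{E^+}|G-\ell_E|\le CJ\nu(E)+2\varepsilon.\tag{8}$$
Second, at most $CJ^3\nu(E)^2/\varepsilon^2$ of these differences exceed $\varepsilon/J$. Storing them and $\ell_E$, with $CJ$ bits each, describes $G$ on $E$ within $C\varepsilon$.

Let $E_i$ be the translate of $E$ by $ih$ in the $r$ direction. Call $E$ *regular* if
$$\sum_{|i|\le n}\nu(E_i)\le(2n+1)\varepsilon/J\quad\text{for every }n\ge0.$$
By (7) and the $\ell^2$ Hardy–Littlewood maximal inequality, at most $CJ^2K_1^2h/\varepsilon^2$ cells are irregular. We store the position and local description of each irregular cell that meets $|r|\le1$. By (7), the total cost is at most
$$CJ^4K_1^2h/\varepsilon^2\le CK_1\varepsilon^{-5/4}L^4.\tag{9}$$

*Step 3: Parabolas at regular points.* For each $x$ in the disk, choose a minimizing angle $\theta$ and put $r=x\cdot e_\theta$. Thus $D(x)=G(\theta,r)$. Call $x$ regular if $(\theta,r)$ lies in a regular cell $E$.

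For such $x$, let $d_i=G(\theta,r+(i+1)h)-G(\theta,r+ih)$. The difference $|d_i-d_{i-1}|$ is at most $4\sup_{E_i^+}|G-\ell_{E_i}|$. So (8) and regularity give $|d_i-d_0|\le C(|i|+1)\varepsilon$. They also bound the error of linear interpolation on the $i$th step by $C(|i|+1)\varepsilon$.

Summing, with $s=-d_0/h\ge0$ and $A=C_1\varepsilon/h^2$ for a large constant $C_1$, we get
$$G(\theta,r')\le\phi_x(r'):=D(x)+C_1\varepsilon-s(r'-r)+A(r'-r)^2\quad\text{for all }r'.$$
Since $G\ge0$, the choice $r'=r+A^{-1/2}$ gives $s\le3\sqrt A$. Define
$$q_x(x')=\inf\{\phi_x(r'):r'\le x'\cdot e_\theta\}.$$
Because $G(\theta,\cdot)$ is nonincreasing, $q_x\ge D$ everywhere. We will select few of the $q_x$ so that one of them is nearly exact at each regular point.

*Step 4: Reduction to rays.* This step adapts the outer-sphere device of Dudley (1974). Let $\lambda$ be the smallest power of two with $\lambda\ge\max(1,s)$. For each $\lambda$, fix $\lceil C\sqrt{\lambda/\varepsilon}\rceil$ equally spaced unit vectors $\omega$.

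For a given $\omega$, define $\rho\in[1,3]$ by $|\rho\omega-x|=2$. The map $\omega\mapsto(\rho\omega-x)/2$ is a Lipschitz map of the circle onto itself, uniformly in $x$. We can therefore assign to $x$ one of the fixed vectors $\omega$ for which
$$d:=|(\rho\omega-x)/2-e_\theta|^2\le\varepsilon/\lambda.$$
Then $\rho\,\omega\cdot e_\theta-2=r-d$, and so $\gamma:=\omega\cdot e_\theta\in[1/4,1]$. Put $t=s\gamma$. We have $0\le t\le\lambda$, and $t\ge\lambda/8$ if $\lambda>1$.

Let $x'$ be a regular point with the same $(\lambda,\omega)$, and with associated values $\rho',t'$. Since $|\rho'\omega-x'|=2$,
$$x'\cdot e_\theta\ge\rho'\omega\cdot e_\theta-2=r-d+\gamma(\rho'-\rho).$$
Also $sd\le\varepsilon$ and $Ad^2\le C\varepsilon$. Hence, for every real $\Delta\le\rho'-\rho$,
$$D(x')\le q_x(x')\le D(x)+C_2\varepsilon-t\Delta+2A\Delta^2.\tag{10}$$
Take $\Delta=\rho'-\rho$, and bound $D(x)$ by (10) with the two points exchanged. This gives
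$$0\le q_x(x')-D(x')\le2C_2\varepsilon+(t'-t)(\rho'-\rho)+4A(\rho'-\rho)^2.\tag{11}$$

*Step 5: Counting.* Fix $(\lambda,\omega)$ and put $b=\lambda/(32A)$. We first show that the values of $\rho$ lie in at most $CA/\lambda^2$ intervals of length $2b$.

For $\lambda=1$ this is immediate. For $\lambda>1$ and $\rho'-\rho\ge b$, inequality (10) with $\Delta=b$ gives
$$D(x')\le D(x)+C_2\varepsilon-\frac{\lambda^2}{512A}\le D(x)-\frac{\lambda^2}{1024A},$$
because $A\varepsilon\to0$. Since $0\le D\le1$ and $\lambda\le C\sqrt A$, a $b$-separated set of values has at most $CA/\lambda^2$ elements. This proves the assertion.

Consider one of these intervals. By (11), there is a constant $C_3$ such that $v=t+C_3A\rho$ satisfies $v'\ge v$ whenever $\rho'-\rho\ge h$. On the interval, the range of $v$ has length at most $C\lambda$.

Divide the $(\rho,v)$ rectangle into boxes of size $h\times\varepsilon/h$. It has at most $C\lambda h/\varepsilon$ columns and at most $C\lambda h/\varepsilon$ rows. The occupied boxes in the even columns form a chain in the product order, and so do those in the odd columns. Hence at most $C\lambda h/\varepsilon$ boxes are occupied.

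For two points in the same box, $|\rho-\rho'|\le h$ and $|t-t'|\le C\varepsilon/h$. So (11) gives $q_x(x')\le D(x')+C\varepsilon$. Select one $q_x$ from each occupied box. The total number selected is at most
$$C\sum_\lambda\sqrt{\frac\lambda\varepsilon}\cdot\frac A{\lambda^2}\cdot\frac{\lambda h}\varepsilon\le\frac C{h\sqrt\varepsilon}\le CK_1\varepsilon^{-5/4}.\tag{12}$$
Each is determined within $\varepsilon$ on the disk by $CL$ bits.

*Step 6: Decoding.* At a point $x'$ of the disk, return the infimum of the following candidates:

- the stored values $q_x(x')$;
- the stored approximations to $G(\theta,x'\cdot e_\theta)$, over the angles for which $(\theta,x'\cdot e_\theta)$ lies in an irregular cell.

Every candidate is at least $D(x')-C\varepsilon$. If $x'$ is regular, a candidate of the first kind is at most $D(x')+C\varepsilon$. Otherwise a candidate of the second kind is. The bounds (9) and (12) complete the proof. ∎

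### S4 Proof of Theorem 3

The rational positions below come from the lattice configurations with many point–line incidences. Related configurations appear in Chazelle and Lvov (2001) and Guth et al. (2019). Here they serve to control where the minimum in the depth is attained.

Put
$$a=4\varepsilon,\qquad\eta=20a,\qquad W=\Big\lfloor\big(\min\{K\varepsilon^{-5/4},\varepsilon^{-4/3}\}/L\big)^{1/2}\Big\rfloor.$$
For a large constant $C_*$, chosen in Step 2, put $I=\lceil2C_*W\sqrt a\rceil$ and $Q=1000I$. Uniformly in $K$, as $\varepsilon\to0$,
$$Q\asymp W\sqrt\varepsilon\to\infty,\qquad Q=o(W),\qquad I^2=o(W).$$

*Step 1: The added mass.* For integers $1\le m\le Q<q\le2Q$, let $U_{m,q}$ be the interval of length $1/(qW)$ centered at $m/q$. Let $\Gamma$ be the average of the $Q^2$ nonnegative measures with densities
$$qW\,\mathbf 1\{y_1\in U_{m,q}\}\cdot2\pi\eta W\{2Q-q\sin(2\pi qWy_2)\}\,\mathbf 1\{|y_2|\le4\}.$$
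Its total mass is $\mu=32\pi\eta WQ=O(\varepsilon^{1/6})$. Its density is at most $16\pi\eta W^2\sum_{m,q}\mathbf 1\{y_1\in U_{m,q}\}$.

Since $W>4Q$, two of the intervals meet only if their centers are equal. At most $j$ centers have reduced denominator $j$, and each of them occurs at most $2Q/j$ times. So there are at most $CQ^2\log Q$ intersecting pairs. Therefore the density of $\Gamma$ has squared $L^2$ norm at most
$$C\eta^2W^4\,\frac{Q^2\log Q}{QW}\le C\varepsilon^{5/2}W^4L\le CK^2/L.\tag{13}$$

Let $H_{\alpha,\beta}=\{y:y_2\ge\alpha y_1+\beta\}$. For $|\alpha|\le1/2$ and $|\beta|\le3$, direct integration gives
$$\Gamma(H_{\alpha,\beta})=\Lambda(\alpha,\beta)+Z(\alpha,\beta).$$
Here $\Lambda$ is affine with gradient $O(\mu)$, and
$$Z(\alpha,\beta)=-\eta\,\frac{\sin\pi\alpha}{\pi\alpha}\,\mathrm{Re}\Big(\frac1Q\sum_{m=1}^Qe^{2\pi\mathrm i\,mW\alpha}\cdot\frac1Q\sum_{q=Q+1}^{2Q}e^{2\pi\mathrm i\,qW\beta}\Big).$$

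Define the *dip* at a point of the grid $W^{-1}\mathbb Z^2$ to be its open neighborhood of radius $1/(QW)$ in the maximum norm. A sum of consecutive terms $e^{2\pi\mathrm i\,mu}$ has modulus at most $1/\{2\,\mathrm{dist}(u,\mathbb Z)\}$. Consequently:

- $|Z|\le\eta$ throughout;
- $|Z|\le\eta/2$ outside the dips;
- $Z\le-0.9\eta$ at grid points with $|\alpha|\le1/4$.

*Step 2: Test points.* Let $T=N(0,I_2)+\Gamma$, and let
$$G_0(\alpha,\beta)=\bar\Phi\big(\beta/\sqrt{1+\alpha^2}\big)+\Lambda(\alpha,\beta).$$
Then $T(H_{\alpha,\beta})=G_0+Z$.

Take a grid point $z=(\alpha_0,\beta_0)\in[1/8,1/4]\times[5/4,7/4]$. Let $x_z$ be the point of the line $y_2=\alpha_0y_1+\beta_0$ with first coordinate
$$x_1=\frac{\partial_\alpha G_0(z)}{\partial_\beta G_0(z)}=-\frac{\alpha_0\beta_0}{1+\alpha_0^2}+O(\mu).\tag{14}$$
It lies within $O(\mu)$ of the foot of the perpendicular from the origin to that line.

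The nonvertical lines through $x_z$ have $\beta=\beta_0-(\alpha-\alpha_0)x_1$. Along this family, $G_0$ is stationary at $\alpha_0$ by (14). At the foot of the perpendicular, the Gaussian halfplane probability has a unique and nondegenerate minimum over directions. By continuity, there are constants $c>0$ and $0<c_2\le1/8$ such that, for small $\mu$:

- along the family, $G_0(\alpha,\beta)\ge G_0(z)+c(\alpha-\alpha_0)^2$ when $|\alpha-\alpha_0|\le c_2$;
- every other halfplane whose boundary contains $x_z$ has $T$-mass at least $G_0(z)+c$.

Fix $C_*$ so that $cC_*^2\ge20$. Then every halfplane through $x_z$, other than the $H_{\alpha,\beta}$ with $|\alpha-\alpha_0|\le C_*\sqrt a$, has $T$-mass at least $G_0(z)$.

*Step 3: Many test points see only their own dip.* Call $z$ *good* if $\mathrm{dist}(ix_1,\mathbb Z)>2/Q$ for every integer $1\le i\le I$.

Suppose a line through $x_z$ with $|\alpha-\alpha_0|\le C_*\sqrt a$ lies in the dip at $z+(i,j)/W$. Then $|i|\le I$ and $|j+ix_1|\le2/Q$, since $|x_1|\le1$. If $z$ is good, this forces $i=j=0$.

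Fix $\alpha_0$. The derivative of $x_1$ in $\beta_0$ is $-\alpha_0/(1+\alpha_0^2)+O(\mu)$. So the $W/2+O(1)$ values of $x_1$ lie in $[-1,0]$ and are at least $1/(10W)$ apart.

For each $i$, the excluded set consists of $i+1$ intervals of length at most $4/(iQ)$. It contains at most $2i+80W/Q$ of these values. In total, at most
$$2I^2+80IW/Q\le W/4$$
values are excluded. Hence there are $M\ge cW^2$ good grid points.

For good $z$, Steps 1 and 2 show that every halfplane through $x_z$ outside the dip at $z$ has $T$-mass at least $G_0(z)-\eta/2$. In contrast, $T(H_z)\le G_0(z)-0.9\eta$. The gap is at least $8a$.

*Step 4: Reading the signs.* Apply Lemma 1 to the halfplanes $H_z$ with $z$ good, taking $\delta=Bh=1/(2W)$. Their offsets lie in $[1,2]$, and the separation requirements hold. Condition (1) holds because $a^2W^3\log W=O(L^{-1/2})$.

By Lemma 1(1), $P_\sigma+\Gamma$ differs from $T$ by at most $2a$ on every halfplane. The gap of $8a$ therefore forces the minimum defining $D(x_z;P_\sigma+\Gamma)$ to occur in the dip at $z$. That dip has radius $o(h)$, so Lemma 1(2) gives
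$$\big|D(x_z;P_\sigma+\Gamma)-D(x_z;T)-a\sigma_z\big|\le a/4.$$
Thus at least $2^{M-1}$ of the laws $(P_\sigma+\Gamma)/(1+\mu)$ have depth functions that are pairwise at least $3a/\{2(1+\mu)\}>2\varepsilon$ apart.

Their mean and covariance do not depend on $\sigma$, and are within $O(\mu)$ of $0$ and $I_2$. One affine map, within $O(\mu)$ of the identity, standardizes all of them. It preserves the distances between their depth functions.

The standardized laws satisfy Condition (A), because $\Gamma$ has bounded support. They satisfy Condition (B) by (13) and $\|f_\sigma\|_2<1/2$. Finally, $M\ge cW^2$ gives the stated bound. ∎

### S5 Proof of Corollary 1

**Part 1.** Each approximating function in Definition 1 may be taken to be Borel: replace it by the midpoint of the pointwise supremum and infimum of the continuous depth functions that it approximates. Integrating it along $X^*$ then approximates GMFID within $\varepsilon$. Conversely, GMFID at the constant curve $x$ equals $D(x;P)$.

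**Part 2.** Use the family of Section S2 with $a=C\varepsilon$ for a large constant $C$, enlarging $C''$ accordingly. Let $Y^*(t)=S\sim P_\sigma$ for all $t$, and write $D_\sigma=D(\cdot;P_\sigma)$. At a constant curve $x$,
$$\mathrm{GMFED}(x)=F_\sigma(D_\sigma(x)),\qquad F_\sigma(v)=P_\sigma\{y:D_\sigma(y)\le v\}.$$

All one-dimensional projections of $P_\sigma$ have density at most one, so $D_\sigma$ is 1-Lipschitz. It is also within $2a$ of $\bar\Phi(|x|)$.

Let $\bar\Phi(3)\le v<v'\le\bar\Phi(1/2)$. On each ray from the origin, the set where $1/4\le|x|\le4$ and $v<D_\sigma\le v'$ has length at least $v'-v$. The density is bounded below on this annulus. Hence
$$F_\sigma(v')-F_\sigma(v)\ge c_3(v'-v)$$
for a constant $c_3>0$ that does not depend on $a$.

For each of the $O(1/h)$ offsets $r$, record which interval of a grid of mesh $c_3a/8$ contains $F_\sigma(\bar\Phi(r)-a/2)$. There are $\exp\{O(L/h)\}=2^{o(M)}$ possible records. So at least $2^{M/2}$ of the sign vectors share one record.

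Take two of these with $\sigma_{k,r}=1$ and $\sigma'_{k,r}=-1$. By (4) and (5), their extremal depths at $r\theta_k$ differ by at least $c_3a/4-c_3a/8$. This exceeds $2\varepsilon$ when $C$ is large. ∎

## References

Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica* 10, 115–136.

Bagchi, A., Chaudhary, A., Eppstein, D., and Goodrich, M. T. (2007). Deterministic sampling and range counting in geometric data streams. *ACM Transactions on Algorithms* 3. arXiv:cs/0307027.

Birman, M. Š., and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik* 2, 295–317.

Briend, S., Lugosi, G., and Oliveira, R. I. (2023). On the quality of randomized approximations of Tukey's depth. arXiv:2309.05657.

Chazelle, B., and Lvov, A. (2001). A trace bound for the hereditary discrepancy. *Discrete & Computational Geometry* 26, 221–231.

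Claeskens, G., Hubert, M., Slaets, L., and Vakili, K. (2014). Multivariate functional halfspace depth. *Journal of the American Statistical Association* 109, 411–423.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of FOCS 2017*, 73–84.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10, 227–236.

Guth, L., Solomon, N., and Wang, H. (2019). Incidence estimates for well spaced tubes. *Geometric and Functional Analysis* 29, 1844–1863.

Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry* 13, 593–601.

Matoušek, J., Welzl, E., and Wernisch, L. (1993). Discrepancy and approximations for bounded VC-dimension. *Combinatorica* 13, 455–466.

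Nagy, S., Dyckerhoff, R., and Mozharovskyi, P. (2020). Uniform convergence rates for the approximated halfspace and projection depth. *Electronic Journal of Statistics* 14, 3939–3975.

Narisetty, N. N., and Nair, V. N. (2016). Extremal depth for functional data and applications. *Journal of the American Statistical Association* 111, 1705–1714.

Natterer, F. (1986). *The Mathematics of Computerized Tomography*. Wiley.

Qu, Z., Dai, W., and Genton, M. G. (2022). Global depths for irregularly observed multivariate functional data. arXiv:2211.15125.

Tukey, J. W. (1975). Mathematics and the picturing of data. *Proceedings of the International Congress of Mathematicians* 2, 523–531.
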